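# Monotonicity Is Unnecessary and Can Be Costly in Learning-Augmented Primal-Dual Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based frequency controllers commonly obtain stability by restricting a neural network to be monotone. This paper asks whether that restriction is needed, and what it costs, in the primal-dual controller of Yu, Bansal, Jiang, and You, where the neural network is a change of variables $u=f(s)$. We work with linear swing dynamics on any connected network of at least two buses, a generator at every bus, and strictly convex costs with unbounded marginal costs. We show that ReLU networks restore frequency and optimal dispatch, for all loads and initial states, if and only if their two outermost slopes are positive. For a loss that integrates frequency and dispatch errors after a load step, we compute the exact floor of the monotone class. Non-monotone maps go below this floor near every nonzero disturbance with zero total load. The advantage can be unbounded on every network. When damping and cost are scaled to zero together, the floor stays positive, while non-monotone maps drive the expected loss to zero for every bounded disturbance distribution with a density. These maps are steep, and their frequency nadir is not shown to be uniformly bounded. A variant with bounded nadir leaves a limiting loss at most quadratic in the range of the total load.

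## I. Introduction

Secondary frequency control returns a power system to its nominal frequency after a change of load. Modern designs also allocate the required generation at minimum cost, often by making the closed loop the primal-dual dynamics of a dispatch problem [1]. Their transients can be poor, as the $\mathcal H_2$ analysis of linear controllers in [2] shows.

One line of work improves transients by learning a nonlinear component of the controller. Monotone neural networks serve this purpose in primary control [3], distributed averaging-based integral control [4], and PI control [5]. Closest to this paper, Yu, Bansal, Jiang, and You [6] insert a learnable change of variables $u=f(s)$ into a primal-dual controller. They prove global convergence when every $f_i$ is strictly increasing, and they justify this condition by the hidden convexity that a bijection preserves.

Each of these works searches inside the monotone class. To our knowledge, the effect of leaving that class has not been examined for the controller of [6]. We therefore ask: *must the change of variables be invertible at all, and how much transient performance is lost by requiring it?*

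The contributions are as follows.

1. **Convergence without monotonicity.** A growth condition at infinity can replace the monotonicity in [6, Theorem 2]. For ReLU networks, this condition is also necessary (Theorem 1).

2. **The exact limit of monotone learning.** For an integrated loss after a load step, we find the performance of every increasing bijection in closed form. Under a slope limit, a linear map is optimal among them (Theorem 2).

3. **An unbounded advantage for non-monotone maps.** We construct ReLU networks that act as ratchets and trap the energy of a disturbance inside the controller. On every network, they beat all monotone maps on open sets of disturbances (Theorem 3). When damping and cost are scaled to zero together, they do so by an unbounded factor in expectation, for every bounded disturbance distribution with a density (Theorem 4).

The third item is the main result. The first two use the Lyapunov function of [4], [6]. Such integral Lyapunov functions are classical for systems with many equilibria [7], and Theorem 2 is analogous to regret calculations for continuous-time mirror descent [8]. Three ideas from elsewhere motivate the construction: energy trapping in multistable materials [9], pinning by fine oscillations of a potential [10], and reset elements that overcome limitations of linear feedback [11]. The proofs use no results from these works.

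## II. Problem Statement

### A. Power System Model

Consider a connected network with $n\ge2$ buses, incidence matrix $C$, and a generator at each bus. Under a constant load disturbance $p\in\mathbb R^n$, the swing dynamics are

$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=u-p-D\omega-CB\tilde\theta. \tag{1}
$$

The controller of [6] is

$$
\begin{aligned}
u_i&=f_i(s_i), & \dot s&=-[\nabla F(u)+\omega+\lambda],\\
N\dot\lambda&=u-p-CB\tilde\phi, & \dot{\tilde\phi}&=\Gamma BC^T\lambda .
\end{aligned}\tag{2}
$$

The matrices $M,D,B,N,\Gamma$ are diagonal and positive definite. In the notation of [6], $N^{-1}=\Gamma^\lambda$ and $\Gamma=\Gamma^{\tilde\phi}$. The physical and virtual Laplacians are $L=CBC^T$ and $L_c=CB\Gamma BC^T$.

A *ReLU map* is an $f$ with $f(0)=0$ whose components are continuous and piecewise affine with finitely many pieces. Each such component is represented exactly by a ReLU network with one hidden layer.

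### B. Optimal Steady-State Objectives

The cost is $F(u)=\sum_iF_i(u_i)$. As in [6], each $F_i$ is $C^2$ and strictly convex, with $F_i'(0)=0$. We also assume $F_i'(u)\to\pm\infty$ as $u\to\pm\infty$. This covers quadratic costs and the quartic costs used in [6].

Let $q(P)$ minimize $F(u)$ subject to $\mathbf 1^Tu=P$. Marginal costs are equal at the minimizer, so each $q_i$ is an increasing bijection of $\mathbb R$ with $q_i(0)=0$. Since $\sum_iq_i(P)=P$, each $q_i$ is 1-Lipschitz. For a disturbance $p$, write

$$
P=\mathbf 1^Tp,\qquad u^*=q(P),\qquad \mu=F_i'(u_i^*).
$$

The steady-state objectives are $\omega\to0$ and $u\to u^*$.

### C. Transient Performance Objectives

Performance is evaluated on the step response *from rest*, meaning that all states are zero at $t=0$. Put $v=u-u^*$ and $h=\nabla F(u)-\mu\mathbf 1$, and define

$$
J_t=\int_0^t\big(\omega^TD\omega+v^Th\big)\,dt',\qquad J(f,p)=\lim_{t\to\infty}J_t. \tag{3}
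$$

The integrand is positive unless $\omega=0$ and $u=u^*$. For quadratic costs and a trajectory that converges to an equilibrium, integrating the equation for $\lambda$ gives

$$
\int_0^\infty\Big(F(u)+\tfrac12\omega^TD\omega-F(u^*)\Big)dt=\tfrac12J-\mu^2\operatorname{tr}N .
$$

Thus $J$ measures the accumulated excess of the objective from which (2) is derived in [6]. Corollary 1 below treats arbitrary weights and includes the frequency nadir.

## III. Controller Design and Analysis

### A. Energy Interpretation

Let $\ell=\lambda+\mu\mathbf 1$ and $y=\omega+\ell$, and define $a,b\in\mathbf 1^\perp$ by

$$
L^{1/2}a=CB\tilde\theta+p-u^*,\qquad L_c^{1/2}b=CB\tilde\phi+p-u^*.
$$

The closed loop becomes

$$
\begin{aligned}
\dot a&=L^{1/2}\omega, & M\dot\omega&=v-D\omega-L^{1/2}a,\\
\dot b&=L_c^{1/2}\ell, & N\dot\ell&=v-L_c^{1/2}b, & \dot s&=-h-y.
\end{aligned}\tag{4}
$$

The network energy and the controller potential are

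$$
W=\tfrac12\big(|a|^2+|b|^2+\omega^TM\omega+\ell^TN\ell\big),
$$

$$
\Phi(s)=\sum_i\Phi_i(s_i),\qquad \Phi_i(r)=\int_0^r(f_i(\xi)-u_i^*)\,d\xi .
$$

At rest, $W$ takes the value

$$
W_0(p)=W_*(p)+\tfrac12\mu^2\operatorname{tr}N,\qquad
W_*(p)=\tfrac12(p-u^*)^T(L^\dagger+L_c^\dagger)(p-u^*).
$$

By (4), $\dot W=v^Ty-\omega^TD\omega$ and $\dot\Phi=-v^Th-v^Ty$. Adding these gives the following identity.

**Lemma 1 (Energy balance).** *For every locally Lipschitz $f$, we have $\frac{d}{dt}(W+\Phi)=-\omega^TD\omega-v^Th$. In particular, from rest,*

$$
W(t)+\Phi(s(t))+J_t=W_0(p). \tag{5}
$$

### B. Stability Analysis

The sign of $f_i'$ plays no role in Lemma 1. It suffices to confine $s$.

**Assumption 1 (Growth).** Each $f_i$ is locally Lipschitz, $f_i(0)=0$, and $|r|^{-1}\int_0^rf_i\to\infty$ as $|r|\to\infty$.

We call such maps *admissible*. A ReLU map is admissible exactly when the leftmost and rightmost slopes of every component are positive.

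**Theorem 1 (Convergence without monotonicity).**

1. *If $f$ is admissible, then for every $p$ and every initial state, the trajectory is bounded, $\omega\to0$, and $u\to u^*$.*
2. *If, in addition, no $f_i$ equals $u_i^*$ on an interval, then the whole state converges to an equilibrium.*
3. *If a ReLU map is not admissible, then $u\to u^*$ fails for some $p$ and some initial state.*

**Remark 1 (Role of monotonicity).** Strict monotonicity makes the equilibrium value of $s$ unique. Without it there may be many equilibria, and they need not all be Lyapunov stable. However, all of them have nominal frequency and optimal dispatch.

## IV. Non-Monotone Maps for Transient Improvement

### A. The Limit of Monotone Learning

By a *monotone map* we mean an $f$ whose components are locally Lipschitz increasing bijections of $\mathbb R$ through the origin. Surjectivity is needed for an equilibrium to exist at every load, and the proofs in [6] also use it.

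**Theorem 2 (Monotone floor).** *For every monotone map $f$ and every $p$,*

$$
J(f,p)=W_0(p)+\sum_i\int_0^{u_i^*}f_i^{-1}(r)\,dr\ \ge\ W_0(p). \tag{6}
$$

*Among monotone maps with Lipschitz constants at most $k_i$, the linear map $f_i(r)=k_ir$ is optimal for all $p$ simultaneously. Its loss tends to $W_0(p)$ as all $k_i\to\infty$.*

A monotone controller comes to rest at the global minimum of $\Phi$. By (5), this is the resting point with the *largest* loss. To go below $W_0$, the disturbance must push $s$ uphill, and $s$ must be prevented from sliding back.

### B. Ratchet Construction

**Definition 1 (Comb).** Let $g$ be Lipschitz on $[S_0,S]$, let $A>\max|g|$, and let $\eta>0$. An *$(A,\eta)$-comb under $g$* is a continuous function $\varphi\le g$ on $[S_0,S]$, with finitely many affine pieces and no flat piece, such that

- $\int_{S_0}^S(g-\varphi)\le\eta$, and
- every closed subinterval of length $\eta$ contains a point where $\varphi=-A$.

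To obtain a comb, approximate $g$ from below by a piecewise affine function and cut sufficiently thin triangular teeth down to $-A$. Values not exceeding $g$ can be prescribed at finitely many points in the same way.

**Lemma 2 (Ratchet).** *Let $f_i$ be an $(A,\eta)$-comb on $[S_0,S]$, and suppose that*

$$
F_i'(-A)<-\sup_{t\ge0}|\omega_i(t)+\lambda_i(t)|. \tag{7}
$$

*If $s_i(t)\in[S_0+\eta,S]$, then $s_i(t')\ge s_i(t)-\eta$ for all $t'\ge t$.*

Indeed, $[s_i(t)-\eta,s_i(t)]$ contains a point where $f_i=-A$, and $\dot s_i>0$ whenever $s_i$ is at that point. The teeth therefore block backward motion while changing the potential by at most $\eta$.

### C. Performance of the Non-Monotone Controller

The first comparison holds for all values of the network parameters.

**Theorem 3 (Below the floor on every network).** *There are $c_1,c_2>0$, depending only on $M,D,N,L,L_c$, with the following property. Let $\mathcal P$ be a compact set of disturbances, let $\bar P=\max_{\mathcal P}|\mathbf 1^Tp|$, and choose $\bar u>\bar P$ and $\zeta>0$. Then a single admissible ReLU map satisfies, for all $p\in\mathcal P$,*

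$$
J(f,p)\le W_0(p)+\zeta-(\bar u-\bar P)\Big[c_1|p|-c_2\big(\bar u+\max_iF_i'(\bar u)\big)\Big]_+ \tag{8}
$$

*and $\sup_t\frac12\omega^TM\omega\le W_0(p)+\zeta$.*

On $\mathcal P$, this map is never worse than any monotone map by more than $\zeta$. Now take any $p\ne0$ with zero total load. Choose $\bar u$ small, then a small neighborhood $\mathcal P$ of $p$, and then $\zeta$ small. The resulting map is strictly better than every monotone map throughout that neighborhood.

The main theorem shows that almost all of the energy can be trapped. Fix the graph and $M,B,N,\Gamma$, and let

$$
D=\varepsilon D^\circ,\qquad F=\varepsilon F^\circ,\qquad 0<\varepsilon\le1. \tag{9}
$$

This is the regime of light damping and flat costs. Neither $u^*$ nor $W_*$ depends on $\varepsilon$. Hence every monotone map has $J\ge W_*(p)$ for every $\varepsilon$.

**Theorem 4 (Unbounded advantage).** *Assume (9).*

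1. *Let $p$ be a bounded random vector with a density. There are admissible ReLU maps $f^\varepsilon$, independent of the realization of $p$, such that*

$$
\lim_{\varepsilon\to0}\mathbb E\,J(f^\varepsilon,p)=0,
\qquad\text{whereas}\qquad
\inf_{f\ \mathrm{monotone}}\mathbb E\,J(f,p)\ge\mathbb E\,W_*(p)>0 .
$$

2. *There is a constant $\kappa=\kappa(M,N,L,L_c)$ with the following property. Let $\mathcal P$ be a compact set on which $\mathbf 1^Tp$ varies by at most $\Delta\ge0$. There are admissible ReLU maps $f^\varepsilon$ such that, uniformly on $\mathcal P$ as $\varepsilon\to0$,*

$$
J(f^\varepsilon,p)\le\kappa\Delta^2+o(1),\qquad
\sup_t\tfrac12\omega^TM\omega\le W_*(p)+o(1).
$$

Part 1 includes independent uniform loads, which are used for training in [6]. In part 2, the bound on the loss does not depend on how large the individual loads are or where they occur. Its frequency bound matches the best one that (5) certifies for monotone maps.

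Part 2 uses a comb under a constant slightly above the largest optimal injection. In part 1, the optimal injection is unknown, and the comb hangs from a *logarithmic* profile. The function $\delta\log r$ exceeds its running average by exactly $\delta$. As a result, the state stops where the profile is only $O(\delta)$ above the required injection, whatever that injection is.

The separation persists when the three metrics of [6] are combined over an infinite horizon, without exponential weighting and with effort measured in the fixed units of $F^\circ$. For weights $\rho_r,\rho_n,\rho_c>0$, let

$$
\mathcal L=\rho_r\int_0^\infty|\omega|^2dt+\rho_n\sum_i\|\omega_i\|_\infty+\rho_c\int_0^\infty\big(F^\circ(u)-F^\circ(u^*)\big)dt .
$$

**Corollary 1 (Weighted metrics).** *In the setting of Theorem 4.1, let each $F_i^\circ$ be a positive multiple of $u_i^2$ or $u_i^4$, up to an additive constant. There is $c>0$ such that, for small $\varepsilon$, every monotone map has $\mathbb E\mathcal L\ge c/\varepsilon$. Suitable admissible ReLU maps have $\mathbb E\mathcal L=o(1/\varepsilon)$.*

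**Remark 2 (Scope).** These results compare classes of maps $f$ with the rest of (2) fixed. A designer who may rescale $F$ inside the controller can leave regime (9). The combs are steep, and the analysis concerns one load step in continuous time. We do not claim that gradient training finds them, that they improve the exponential rate, or that the nadir stays bounded in Theorem 4.1.

## V. Conclusion

The change of variables in the primal-dual controller (2) need not be monotone. For ReLU maps, two slope conditions per bus characterize global convergence of frequency and dispatch. Monotonicity forces the entire energy of a load step to appear in the loss (3). In the limit of light damping and flat costs, non-monotone maps can trap almost all of that energy, on any connected network. It remains open how much of this advantage survives slope limits, sampling, and repeated disturbances.

## References

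[1] E. Mallada, C. Zhao, and S. H. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[2] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

[3] W. Cui, Y. Jiang, and B. Zhang, "Reinforcement learning for optimal primary frequency control: A Lyapunov approach," arXiv:2009.05654, 2020.

[4] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

[5] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control with end-to-end stability and output tracking guarantees," arXiv:2305.17777, 2023.

[6] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

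[7] V. A. Yakubovich, G. A. Leonov, and A. Kh. Gelig, *Stability of Stationary Sets in Control Systems with Discontinuous Nonlinearities*. World Scientific, 2004.

[8] J. Kwon and P. Mertikopoulos, "A continuous-time approach to online optimization," arXiv:1401.6956, 2014.

[9] S. Shan et al., "Multistable architected materials for trapping elastic strain energy," *Advanced Materials*, vol. 27, 2015.

[10] R. Abeyaratne, C. Chu, and R. D. James, "Kinetics of materials with wiggly energies: Theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy," *Philosophical Magazine A*, vol. 73, 1996.

[11] O. Beker, C. V. Hollot, and Y. Chait, "Plant with integrator: An example of reset control overcoming limitations of linear feedback," *IEEE Trans. Autom. Control*, vol. 46, no. 11, 2001.

## Appendix

### A. Proof of Theorem 1

*Part 1.* Assumption 1 makes $W+\Phi$ radially unbounded in the variables of (4). By Lemma 1 and LaSalle's principle, these variables are bounded, and $\omega=v=0$ on the limit set. The vector $\tilde\theta$ stays in a translate of $\operatorname{range}C^T$, on which $CB$ is injective. Along a trajectory it is therefore an affine function of $a$. Likewise, $\tilde\phi$ stays in a translate of $\operatorname{range}\Gamma BC^T$ and is an affine function of $b$.

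*Part 2.* The limit set of $s_i$ is a connected subset of $f_i^{-1}(u_i^*)$, hence a point. On the invariant limit set of the trajectory, $\dot s=0$ and $\omega=v=0$. Equation (4) then gives $\ell=0$ and $a=b=0$.

*Part 3.* Suppose that the rightmost slope of $f_i$ is nonpositive. The other case is symmetric. Choose $P$ so that $u_i^*>\sup_{r\ge0}f_i(r)$ and no $u_j^*$ is the value of $f_j$ on a flat piece. Then $\Phi_i(r)\to-\infty$ as $r\to\infty$.

The set $Z=f^{-1}(u^*)$ is finite, and $|f-u^*|$ is bounded away from zero outside any neighborhood of $Z$. Thus $u\to u^*$ requires that $Z$ be nonempty and that $s$ converge to a point of $Z$. By Lemma 1, this is impossible if initially $W+\Phi<\min_Z\Phi$. Such an initial state is obtained by taking $s_i(0)$ large. ∎

### B. Proof of Theorem 2

A monotone map is admissible. By Theorem 1, $W\to0$ and $s\to s^*=f^{-1}(u^*)$. Hence (5) gives $J=W_0-\Phi(s^*)$, and

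$$
-\Phi_i(s_i^*)=u_i^*s_i^*-\int_0^{s_i^*}f_i=\int_0^{u_i^*}f_i^{-1}.
$$

If $f_i$ is $k_i$-Lipschitz, then $|f_i^{-1}(r)|\ge|r|/k_i$. The last integral is therefore at least $(u_i^*)^2/(2k_i)$, with equality for the linear map. ∎

### C. Proof of Theorem 3

*Step 1: the flat comb.* Choose levels $\bar u_i>\max\{0,\max_{\mathcal P}u_i^*\}$, and put $\gamma_i=\bar u_i-u_i^*$. Let $\eta\le1\le S$ and $A>\max_{i,\mathcal P}(\bar u_i+|u_i^*|)$. On $[-\eta,S]$, let $f_i$ be an $(A,\eta)$-comb under the constant $\bar u_i$, with

$$
f_i(-\eta)=-A,\qquad f_i(0)=0,\qquad f_i(S)=\bar u_i .
$$

Extend it with slope one on both sides. Then

$$
|\Phi_i(r)-\gamma_ir|\le\eta\quad\text{on }[-\eta,S], \tag{10}
$$

and $\Phi_i$ increases as $r$ moves away from this interval. Thus $\Phi_i\ge-(1+\gamma_i)\eta$ everywhere, and (5) gives

$$
W(t)+J_t\le W_0+O(\eta). \tag{11}
$$

By (5) and (10), we can fix $S$ so large that $s_i(t)<S$ always. These bounds are uniform on $\mathcal P$ and independent of $A$. We may therefore choose $A$ large enough for (7).

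Lemma 2 at $t=0$ gives $s_i\ge-\eta$ for all time. Together with Lemma 2 at later times, this shows that $s_i(t')\ge s_i(t)-\eta$ whenever $t'\ge t$. Also $u_i\le\bar u_i$ always. By (5) and (10),

$$
J\le W_0-\sum_i\gamma_i\sup_ts_i(t)+O(\eta). \tag{12}
$$

*Step 2: the ratchet advances.* Take $\bar u_i=\bar u$ for all $i$, so that $\gamma_i\ge\bar u-\bar P$. Put $\theta=\int_0^t\omega$ and $\psi=\int_0^t\lambda$. From rest,

$$
\begin{gathered}
M\ddot\theta+D\dot\theta+L\theta=u-p,\qquad N\ddot\psi+L_c\psi=u-p,\\
s=-\theta-\psi-\int_0^t\nabla F(u).
\end{gathered}\tag{13}
$$

The map from the input $u-p$ to $\theta+\psi$ preserves componentwise order on a short time interval. To see this, move the off-diagonal terms of $L$ to the right-hand side, where their coefficients are nonnegative. The remaining scalar operator at bus $i$ has a nonnegative impulse response on $[0,\pi\sqrt{M_i/L_{ii}}]$. Picard iteration of the resulting Volterra equation preserves nonnegativity. The same argument applies to $\psi$.

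Let $\Sigma(t)$ be the step response matrix of this map. For small $t$, the bound $u\le\bar u\mathbf 1$ gives

$$
s_i(t)\ge[\Sigma(t)(p-\bar u\mathbf 1)]_i-tF_i'(\bar u).
$$

We have $\Sigma(t)=\frac{t^2}{2}(M^{-1}+N^{-1})+O(t^3)$, and $\max_iw_i\ge|w|/(2n)$ for $w\perp\mathbf 1$. We can therefore fix a small $t$ and $c_1>0$ such that $\max_i[\Sigma(t)w]_i\ge c_1|w|$ on $\mathbf 1^\perp$. Writing $p=w+(P/n)\mathbf 1$ and using $|P|<\bar u$, we obtain

$$
\max_is_i(t)\ge c_1|p|-c_2\big(\bar u+\max_iF_i'(\bar u)\big).
$$

Every $\sup_ts_i(t)$ is nonnegative, so (11) and (12) prove the theorem for small $\eta$. ∎

### D. Proof of Theorem 4

In both parts, $p$ ranges over a compact set, and the maps $f^\varepsilon$ will satisfy

$$
|s(t)|_\infty\le S,\qquad W(t)+J_t\le E\qquad(t\ge0), \tag{14}
$$

with $S,E$ independent of $\varepsilon$ and $p$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$. They are uniform in $p$ and on any fixed time interval $[0,T]$. Note that $\mu=O(\varepsilon)$.

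For every $\beta>0$, separating the cases $|v_i|\le\beta$ and $|v_i|>\beta$ gives $|h_i|\le\varepsilon c_\beta+v_ih_i/\beta$ for some constant $c_\beta$. Hence $\int_0^T|h_i|\le\varepsilon c_\beta T+E/\beta$. Since $\beta$ is arbitrary,

$$
\int_0^T|h|\,dt=o(1). \tag{15}
$$

The next lemma shows that combs drain the network energy with almost no loss.

**Lemma 3 (Lossless draining).** *There is $\kappa=\kappa(M,N,L,L_c)$, and for all $\gamma,S,E>0$ there is $\tau\ge1$, with the following property. Fix $T$ and Lipschitz functions $g_i$. Suppose that (14) holds and that, for small $\varepsilon$:*

- *(a) Each $f_i$ is an $(A,\varepsilon)$-comb under $g_i$ on $[S_0,S]$ satisfying (7). Moreover, $f_i(s_i(t))=g_i(s_i(t))$ whenever $t\le T$ and $s_i(t)<S_0$.*
- *(b) On some interval $I\subset[0,T]$ of length $\tau+1$, we have $s_i\ge S_0$ and $v_i\le\gamma$ for all $i$.*

*Here $A,S_0,I$ may depend on $\varepsilon$, and $I$ may depend on $p$. Then $J_T=o(1)$, and for small $\varepsilon$ there is $t_1\in I$ with $W(t_1)\le\kappa\gamma^2$.*

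*Proof. Step 1: backward velocities are small.* We claim that

$$
y_i(t)\le o(1)\quad\text{whenever }t\le T\text{ and }s_i(t)\ge S_0. \tag{16}
$$

By (a), $v_i\le g_i(s_i)-u_i^*$ is bounded above. Thus (4) and (14) give $\dot y_i\le K$ on $[0,T]$, with $K>0$ independent of $\varepsilon$.

Fix $m>0$, and suppose that $y_i(t)\ge m$ and $s_i(t)\ge S_0$. Since $y_i(0)=\mu=o(1)$, the time $t'=t-m/(2K)$ is nonnegative for small $\varepsilon$. On $[t',t]$ we have $y_i\ge m/2$, so (15) gives

$$
s_i(t')=s_i(t)+\int_{t'}^t(y_i+h_i)\ge s_i(t)+\frac{m^2}{4K}-o(1)>s_i(t)+\varepsilon .
$$

This contradicts Lemma 2 and proves (16).

*Step 2: the loss is small.* Let $e_i=g_i(s_i)-f_i(s_i)\ge0$. By (4),

$$
\int_{t'}^{t}\mathbf 1^Tv=\mathbf 1^TN\big(\ell(t)-\ell(t')\big), \tag{17}
$$

which is bounded in terms of $E$ and $N$. Hence $\int_0^T\sum_ie_i=O(1)$. Since $-h_i=\dot s_i+y_i$,

$$
\int_0^Tv_ih_i=\int_0^T(g_i(s_i)-u_i^*)h_i+\int_0^Te_i\dot s_i+\int_0^Te_iy_i .
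$$

The first term is $o(1)$ by (15). The second equals $\int_0^{s_i(T)}(g_i-f_i)$, which is at most $\varepsilon$. The third is at most $o(1)$ by (16), because $e_i=0$ when $s_i<S_0$. Finally, $\int_0^T\omega^TD\omega=O(\varepsilon)$. Thus $J_T=o(1)$.

*Step 3: observability.* Give $x=(a,\omega,b,\ell)$ the Hilbert norm $\|x\|^2=2W$. Then (4) reads

$$
\dot x=\mathsf Ax+\mathsf Bv+O(\varepsilon),\qquad y=\mathsf B^*x .
$$

Here $\mathsf A$ is skew-adjoint, $\mathsf Bv=(0,M^{-1}v,0,N^{-1}v)$, and the error is the damping term. Let $X_c$ be the controllable subspace of $(\mathsf A,\mathsf B)$. By skew-adjointness, $X_c^\perp$ is invariant and equals the unobservable subspace of $(\mathsf B^*,\mathsf A)$. Write $x=x_c+x_\perp$ accordingly.

The vector $x^0=(a(0),0,b(0),0)$ satisfies $\mathsf Ax^0=-\mathsf B(p-u^*)\in X_c$. Hence $x^0_\perp\in\ker\mathsf A$. Every vector in $\ker\mathsf A$ has $a=b=0$ and is therefore orthogonal to $x^0$, so $x^0_\perp=0$. Since $x(0)=x^0+O(\varepsilon)$, it follows that $x_\perp=O(\varepsilon)$ on $[0,T]$.

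Observability on $X_c$ and variation of constants now give a constant $\kappa_0=\kappa_0(M,N,L,L_c)$ such that, for $t\le T-1$,

$$
\|x(t)\|\le\kappa_0\int_t^{t+1}\big(|y|_1+|v|_1\big)+O(\varepsilon). \tag{18}
$$

*Step 4: averaging.* On $I$, we have $|v_i|\le2\gamma-v_i$ by (b), and $|y_i|\le-y_i+o(1)$ by (16). Using (17), the identity $-y_i=\dot s_i+h_i$, and (15), we get

$$
\int_I\big(|y|_1+|v|_1\big)\le2n\gamma(\tau+1)+K'+o(1),
$$

where $K'$ depends only on $S,E,N$. Set $\tau=\max\{1,K'/\gamma\}$, and average (18) over the first $\tau$ time units of $I$. Some $t_1\in I$ then satisfies

$$
\|x(t_1)\|\le\kappa_0(4n+1)\gamma+o(1).
$$

The lemma follows with $\kappa=\kappa_0^2(4n+1)^2$. ∎

To bound the loss after $t_1$, we use the following consequence of (5):

$$
J\le J_{t_1}+W(t_1)+\sup_{t\ge t_1}\big[\Phi(s(t_1))-\Phi(s(t))\big]. \tag{19}
$$

The model is also invariant under negating all states and $p$, provided that $F(u)$ is replaced by $F(-u)$ and $f(s)$ by $-f(-s)$. We call this symmetry reflection.

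**Proof of part 2.** By reflection, assume that $P_0=\max_{\mathcal P}\mathbf 1^Tp\ge0$. Fix $\delta>0$, and use the flat comb of Appendix C with $\bar u_i=q_i(P_0)+\delta$ and $\eta=\varepsilon$. Then (14) holds, and $v_i\le\Delta+\delta$ for all time.

Lemma 3 applies with $S_0=-\varepsilon$, $\gamma=\Delta+\delta$, and $I=[0,T]=[0,\tau+1]$. The ratchet property and (10) bound the supremum in (19) by $O(\varepsilon)$. Thus $J\le\kappa(\Delta+\delta)^2+o(1)$. The frequency bound follows from (11). Letting $\delta\to0$ sufficiently slowly with $\varepsilon$ proves part 2.

**Proof of part 1.** Let $\mathcal P$ be the support of $p$. The function $W_*$ vanishes only on the Lipschitz curve $q(\mathbb R)$. This curve is a null set because $n\ge2$, so $\mathbb EW_*>0$.

*Step 1: the logarithmic comb.* Fix $\delta\in(0,1]$ and put $\sigma=\Lambda/\delta$. The constant $\Lambda$ is chosen in Step 2, independently of $\delta$ and $\varepsilon$. Define

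$$
\Pi(r)=\operatorname{sgn}(r)\,\delta\log^+(|r|/\sigma),\qquad g_i=q_i\circ\Pi,\qquad G_i(r)=\int_0^r(g_i-u_i^*).
$$

Each $G_i$ is convex and coercive, uniformly on $\mathcal P$. For $P\ge0$, all the $G_i$ are minimized at $r^*=\sigma e^{P/\delta}$. Their sum $G$ satisfies

$$
G(r)=r\big(\Pi(r)-P-\delta\big)+\Lambda\quad(r\ge\sigma),\qquad
G(r^*)=-\delta r^*\big(1-e^{-P/\delta}\big). \tag{20}
$$

Take $S$ with $\Pi(S)>\max_{\mathcal P}|P|$, and define $f_i$ as follows.

- On $[-\sigma/2,\sigma/2]$, set $f_i=0$.
- On $[\sigma/2,S]$, let $f_i$ be an $(A,\varepsilon)$-comb under $g_i$ that agrees with $g_i$ at the endpoints.
- On $[-S,-\sigma/2]$, use the reflected construction, so that $-f_i(-r)$ is such a comb under $-g_i(-r)$.
- Outside $[-S,S]$, extend with slope one.

Then $G_i-\varepsilon\le\Phi_i\le G_i$ on $[-S,S]$, and $\Phi_i$ increases as $r$ moves away from this interval. Thus every $\Phi_i$ has a lower bound independent of $S,A,\varepsilon$. By (5) and coercivity, we can fix $S$ so large that $|s|_\infty<S$ always. This gives (14) with constants independent of $A$. Now choose $A$ so that (7) and its reflection hold.

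If $|P|<2\delta$, then (5), (20), and reflection give

$$
J\le W_0+\Lambda e^2+n. \tag{21}
$$

We next show that $J\le4\kappa\delta^2+o(1)$ when $|P|\ge2\delta$. By reflection, assume $P\ge2\delta$. Take $\tau$ from Lemma 3 with $\gamma=2\delta$, and set

$$
T_0=\sqrt{2\sigma\operatorname{tr}N/\delta},\qquad T=T_0+\tau+1.
$$

*Step 2: the coordinates of $s$ stay close together.* Write $\operatorname{osc}z=\max_iz_i-\min_iz_i$. By (13) and (15), $s=-\theta-\psi+o(1)$ on $[0,T]$. Moreover,

$$
L^{1/2}\theta=a-a(0),\qquad L_c^{1/2}\psi=b-b(0).
$$

Since $\int_0^rg_i\ge0$, equation (5) gives $W\le W_0+n+\sum_i|u_i^*||s_i|$. For small $\varepsilon$, these facts imply

$$
\operatorname{osc}\theta+\operatorname{osc}\psi+\operatorname{osc}s\le c_3\big(1+\sqrt{|s|_\infty}\big)\quad\text{on }[0,T], \tag{22}
$$

where $c_3$ is independent of $\delta$ and $\Lambda$. Fix $\Lambda$ so that, for all $p\in\mathcal P$ and $\varepsilon\le1$,

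$$
\Lambda>\max\{8,\ W_0+n,\ 3(4\kappa+1)\},\qquad c_3(1+\sqrt r)\le r/9\ \text{ for }r\ge\Lambda/2. \tag{23}
$$

*Step 3: all buses enter the positive comb.* Let $t_0$ be the first exit time of $s$ from $(-\sigma/2,\sigma)^n$. Until $t_0$ we have $u\le0$, so $\mathbf 1^T(u-p)\le-2\delta$. For small $\varepsilon$, summing the equations in (13) and integrating twice gives

$$
\mathbf 1^TM\theta\le0,\qquad \mathbf 1^TN\psi\le-\delta t^2 .
$$

Together with (22) and (23), this yields

$$
s_i(t)\ge\frac{\delta t^2}{\operatorname{tr}N}-\frac{\sigma}{9}-o(1)\qquad\big(t\le\min\{t_0,T_0\}\big).
$$

Hence $t_0\le T_0$, and $s_j(t_0)=\sigma$ for some $j$. By Lemma 2, $s_j\ge\sigma-\varepsilon$ from then on.

Put $s^-=\min_is_i$ and $s^+=\max_is_i$. On $[t_0,T]$, (22) and (23) give $\operatorname{osc}s\le|s|_\infty/9$. Since $s_j>0$, all coordinates are positive, and

$$
s^-\ge\tfrac34\sigma,\qquad s^+\le\tfrac98s^-. \tag{24}
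$$

*Step 4: the injections barely exceed $u^*$.* On $[t_0,T]$ we have $\Pi(s^-)\le P+\delta$. Otherwise $s^->r^*$, and (20) and (23) would give

$$
\Phi(s)\ge G(s^-)-n\varepsilon>\Lambda-n>W_0,
$$

contrary to (5). By (24), it follows that $\Pi(s^+)\le P+2\delta$. Therefore

$$
g_i(r)-u_i^*\le\delta_i:=q_i(P+2\delta)-q_i(P)\quad(r\le s^+),\qquad \sum_i\delta_i=2\delta. \tag{25}
$$

In particular, $v_i\le2\delta$. Lemma 3 applies with $S_0=\sigma/2$ and $I=[t_0,t_0+\tau+1]$. It gives $t_1\in I$ with $W(t_1)\le4\kappa\delta^2$ and $J_{t_1}=o(1)$.

*Step 5: the stored energy stays trapped.* By (5), $\Phi(s(t_1))\ge-4\kappa-1$ for small $\varepsilon$. We claim that $s^->r^*$ at time $t_1$.

Suppose not. Convexity of $G$, together with $G(0)=0$, (20), and $P\ge2\delta$, gives $G(s^-)\le-\frac34\delta s^-$. By (24) and (25),

$$
\Phi(s(t_1))\le G(s^-)+2\delta(s^+-s^-)\le-\tfrac12\delta s^-\le-\tfrac38\Lambda<-4\kappa-1,
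$$

which is a contradiction.

Each $G_i$ is thus increasing to the right of $s_i(t_1)$. By Lemma 2, $s_i(t)\ge s_i(t_1)-\varepsilon$ for all $t\ge t_1$. The supremum in (19) is therefore $O(\varepsilon)$, and $J\le4\kappa\delta^2+o(1)$.

*Step 6: expectation.* Combining this bound with (21) gives

$$
\limsup_{\varepsilon\to0}\mathbb EJ\le4\kappa\delta^2+c_4\Pr(|P|<2\delta),
$$

with $c_4$ independent of $\delta$. Since $p$ has a density, the right-hand side tends to zero with $\delta$. Letting $\delta\to0$ sufficiently slowly with $\varepsilon$ proves part 1. ∎

### E. Proof of Corollary 1

Write

$$
F^\circ(u)-F^\circ(u^*)=\mathcal D(u)+(\mu/\varepsilon)\mathbf 1^Tv,
$$

where $\mathcal D$ is the Bregman divergence of $F^\circ$. For the cost $u^2/2$, the divergence is half of $vh/\varepsilon$. For the cost $u^4/4$, these two quantities are

$$
\tfrac14v^2(u^2+2uu^*+3u^{*2})\qquad\text{and}\qquad v^2(u^2+uu^*+u^{*2}).
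$$

Both quadratic forms in parentheses are positive definite. Hence $c\,v^Th\le\varepsilon\mathcal D\le v^Th$ for an absolute constant $c>0$.

By Theorem 1, the state converges to an equilibrium under every monotone map. It also converges under the logarithmic comb when $P\ne0$, because that map is flat only at level zero. In both cases, (17) gives $\int_0^\infty\mathbf 1^Tv=-\mu\operatorname{tr}N$. There are therefore constants $c_5,c_6>0$, independent of $f,p,\varepsilon$, such that almost surely

$$
c_5J-O(\varepsilon^2)\le\varepsilon\mathcal L\le c_6J+\varepsilon\rho_n\sum_i\|\omega_i\|_\infty .
$$

The lower bound for monotone maps now follows from Theorem 2. For the logarithmic comb with fixed $\delta$, (14) bounds the nadir independently of $\varepsilon$. If $\delta\to0$ sufficiently slowly, both terms on the right tend to zero in expectation. ∎
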